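\documentclass[10pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pt}{\mathcal P_\tau}
\newcommand{\UU}{\mathcal U_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{\bar d}
\DeclareMathOperator{\orb}{orb}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Uniqueness of the Gibbs measure without concentration: an Ising chain which is not Bernoulli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian concentration forces uniqueness of the equilibrium state. We show that uniqueness, even of the Gibbs measure, need not give any concentration for Lipschitz observables. We construct a translation-invariant Ising chain, with absolutely summable pair couplings of infinite range and an external field, which has exactly one Gibbs measure, and for which, along a sequence of values of $N$, some $1$-Lipschitz function of $N$ spins has variance of order $N^2$. This measure has trivial tail but is not Bernoulli. Such chains, which are not ferromagnetic, exist with total coupling arbitrarily close to the Dobrushin threshold, and also arbitrarily close to the low-temperature Dyson model.
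\end{abstract}

\section{Introduction}

In \cite{CMRU}, Chazottes, Moles, Redig and Ugalde proved that an equilibrium state $\mu$ satisfying the Gaussian concentration bound is the only equilibrium state of its potential. Chazottes and Redig \cite{CR} traced this back to the inequality
\begin{equation}\label{CRineq}
s_*(\nu|\mu)\ge \frac{d(\nu,\mu)^2}{2C}
\end{equation}
between the relative entropy density and a distance $d$ on translation-invariant measures, which for finite spins is Ornstein's $\db$-distance \cite{CCR}. In this paper we ask how much of this can be recovered from uniqueness.

The Gaussian bound itself cannot, as the critical planar Ising model shows \cite{CMRU}. But in that example a qualitative form of concentration survives, because the measure is Bernoulli, that is, isomorphic to an i.i.d.\ field. Lipschitz observables of $N$ spins have fluctuations $o(N)$, and $s_*(\nu_k|\mu)\to0$ still forces $d(\nu_k,\mu)\to0$. In fact, by Ornstein's characterization of Bernoulli processes as the finitely determined ones \cite{Orn}, this qualitative version of \eqref{CRineq} holds for a unique equilibrium state exactly when it is Bernoulli. A unique equilibrium state can fail to be Bernoulli for a trivial reason, namely periodic order, but then there are several Gibbs measures. The real question is therefore the following.
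\begin{quote}
If a translation-invariant, absolutely summable potential has a unique Gibbs measure, is that measure Bernoulli?
\end{quote}
The answer is yes for Ising chains whose couplings have a finite first moment \cite{Gal}, for ferromagnetic and other attractive systems (Ornstein and Weiss; see \cite{Ada,Hul91}), and under Dobrushin's condition. See \cite{Hul25} for recent sufficient conditions, and \cite{CGT} for Gaussian concentration obtained from finitary codings. Processes with the Kolmogorov property which are not Bernoulli go back to Ornstein \cite{Orn}, and Hoffman \cite{Hof} found a Markov random field of this kind, with hard constraints. We know of no earlier example which is the unique Gibbs measure of a translation-invariant, absolutely summable potential.

We prove that the answer is no, already for the one-dimensional Ising model with formal Hamiltonian
\begin{equation}\label{ham}
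-h\sum_{i\in\Z}\sigma_i-\sum_{i\in\Z}\sum_{j\ge1}J_j\,\sigma_i\sigma_{i+j},
\qquad \sum_{j\ge1}|J_j|<\infty .
\end{equation}
For suitable $h$ and $J$ the Gibbs measure is unique, and yet, along a sequence of volumes, it splits into many clusters at macroscopic Hamming distance from one another. This can happen with $\sum_j|J_j|\le\frac12+\eps$, whereas $\sum_j|J_j|\le\frac12$ implies Dobrushin's condition. The couplings have infinite range, are not ferromagnetic, and are not explicit.

The potential is built scale by scale. At each scale many phases almost coexist. A much weaker interaction of much longer range arranges them in periodic patterns, and the different patterns become the phases of the next scale. All patterns use the old phases in nearly the same proportions, which leads to uniqueness. Two patterns disagree at nearly every site, so the $\db$-distance between phases stays bounded below. The main difficulty is to achieve this with pair interactions, which at large distances see only the magnetization of a phase.

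Several ingredients are borrowed. Patterns running through the same symbols at different frequencies come from Feldman \cite{Fel}, and the iteration of transport distances is the mechanism behind Vershik's non-standard filtrations \cite{Ver}. We use the Kac limit of Lebowitz and Penrose \cite{LP}, and the absence of translation symmetry breaking for slowly varying couplings \cite{FVV}. The idea of producing a prescribed behaviour by variational arguments in a Banach space of potentials is due to Israel \cite{Isr}.

Section 2 describes the space of potentials. Section 3 defines the clustering property and states the main result, which is proved in Section 4. Section 5 contains applications, and Section 6 the extension to $\Z^d$.

\section{Setting}

\subsection{Configuration space and distances}

Let $\Omega=\{-1,1\}^\Z$, and let $\tau$ be the translation $(\tau y)_i=y_{i-1}$ on real sequences. For compact $V\subset\R$, let $\Pt(V^\Z)$ be the compact set of translation-invariant probability measures on $V^\Z$, with the weak topology. Put $\Pt=\Pt(\Omega)$. We write $\rho(f)=\int f\,d\rho$. If $y$ is a periodic sequence, $\orb(y)$ is the uniform measure on its translates.

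For $\rho\in\Pt$, let $m(\rho)=\rho(\sigma_0)$ be the magnetization and $H(\rho)$ the entropy density, which is upper semicontinuous. The \emph{ergodic component} $\rho^\sigma$ of a configuration is the weak limit of its empirical measures. Under every $\rho\in\Pt$ it exists almost surely and is ergodic, and
\[
\rho=\int\rho^\sigma\,\rho(d\sigma),\qquad H(\rho)=\int H(\rho^\sigma)\,\rho(d\sigma).
\]
Block magnetizations are denoted by
\[
M_{s,k}=\frac1k\sum_{i=1}^k\sigma_{s+i}.
\]

For a local function $f$, let $\delta_if$ be the largest change of $f$ caused by flipping the spin at $i$. The distance of \cite{CR} and Ornstein's distance are
\[
d(\rho,\rho')=\sup\Big\{\rho(f)-\rho'(f):\ f\text{ local},\ \sum_i\delta_if\le1\Big\},
\qquad
\db(\rho,\rho')=\min \mathbb P(\sigma_0\ne\sigma'_0),
\]
where the minimum is over stationary couplings of $\rho,\rho'\in\Pt$. Our construction does not use their equality. By compactness $\db$ is jointly lower semicontinuous, and clearly $\db(\rho,\rho')\ge\frac12|m(\rho)-m(\rho')|$.

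\subsection{Pair potentials and equilibrium states}

A \emph{potential} is a pair $U=(h,J)$ as in \eqref{ham}; the inverse temperature is absorbed in $U$. We work in the space $\UU$ of potentials with $J_j\to0$ and
\[
\|U\|=|h|+\sum_{j\ge1}j\,|J_j-J_{j+1}|<\infty .
\]
Let $K^L$ be the Kac potential with $h=0$ and $J_j=L^{-1}\mathbf 1_{\{j\le L\}}$, so that $\|K^L\|=1$. The elements of $\UU$ are the sums of a field and a series $\sum_La_LK^L$ with $a\in\ell^1$, the norm being $|h|+\|a\|_1$. Hence $\UU$ is a Banach space, finite-range potentials are dense in it, and $|h|+\sum_j|J_j|\le\|U\|$.

The energy and free energy of $\rho\in\Pt$ are
\[
e_U(\rho)=-h\,m(\rho)-\sum_{j\ge1}J_j\,\rho(\sigma_0\sigma_j),\qquad f_U=e_U-H .
\]
The function $f_U$ is lower semicontinuous, and $|f_U-f_{U'}|\le\|U-U'\|$. Its minimizers are the \emph{equilibrium states}. By the variational principle \cite[Chapter 15]{Geo} they are the translation-invariant Gibbs measures, and if $\mu$ is one of them, the relative entropy density of $\nu\in\Pt$ is
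\begin{equation}\label{vp}
s_*(\nu|\mu)=f_U(\nu)-\min f_U .
\end{equation}
A finite-range potential has exactly one equilibrium state, a mixing Markov measure of finite order.

The norm is chosen because of the following known fact (\cite{FVV}; see also \cite[Chapter 9]{Geo}). We include the argument.

\begin{lemma}\label{ti}
Every Gibbs measure of a potential $U\in\UU$ is translation invariant.
\end{lemma}
\begin{proof}
Let $T_n$ move the spins at $-n,\dots,n-1$ one step to the right, and the spin at $n$ to $-n$. The pairs containing the latter spin change the energy by at most $4\sum_j|J_j|$. At each end of the interval, and for each $j$, at most $j$ other pairs have their distance changed between $j$ and $j+1$. So $T_n$ changes the energy by at most $6\|U\|$, and the DLR equations give $\nu\circ T_n^{-1}\le e^{6\|U\|}\nu$ for every Gibbs measure $\nu$. Testing on cylinders and letting $n\to\infty$, we get $\nu\circ\tau^{-1}\le e^{6\|U\|}\nu$. Distinct extremal Gibbs measures are mutually singular, so all extremal Gibbs measures are invariant, and hence all Gibbs measures are.
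\end{proof}

A \emph{quadratic observable} is a polynomial of degree at most two in finitely many coordinates. A quadratic observable $Q$ on $\Omega$ defines, by collecting coefficients, a finite-range potential $[Q]$ with $e_{[Q]}(\rho)=\rho(Q)+\text{const}$. The map $Q\mapsto[Q]$ is linear, and $\|[M_{s,k}]\|=1$.

\begin{lemma}\label{norm}
For $k\le k'$ we have $\|[M_{s,k}M_{s',k'}]\|\le 2+2|s-s'|/k'$.
\end{lemma}
\begin{proof}
The couplings are $J_j=-\varphi(j)-\varphi(-j)$, where $\varphi$ is the law of the difference of independent uniform points of the two blocks. It is unimodal and at most $1/k'$, so $\sum_{j\in\Z}|\varphi(j)-\varphi(j+1)|\le2/k'$. It vanishes for $|j|\ge|s-s'|+k'$.
\end{proof}

\section{Uniqueness and absence of concentration}

\subsection{Shattered measures}

A measure $\mu$ satisfies the Gaussian concentration bound $\mathrm{GCB}(C)$ if
\[
\log\mu\big(e^{f-\mu(f)}\big)\le\frac C2\sum_i(\delta_if)^2
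\]
for all local $f$. Expanding to second order gives $\Var_\mu f\le C\sum_i(\delta_if)^2$.

We call $\mu$ a \emph{factor of an i.i.d.\ process} if it is the law of $\sigma_i=\psi((\xi_{i+j})_{j\in\Z})$, with $\psi$ measurable and the $\xi_j$ i.i.d. Every Bernoulli measure is such a factor.

Subsets of $\{-1,1\}^N$ are identified with events depending on $\sigma_1,\dots,\sigma_N$, and $\dist$ is the Hamming distance.

\begin{definition}
A measure $\mu\in\Pt$ is \emph{shattered} if there are $\alpha>0$, integers $N_k\to\infty$ and families $\mathcal A_k$ of subsets of $\{-1,1\}^{N_k}$ such that distinct members of $\mathcal A_k$ are at distance at least $\alpha N_k$, and
\[
\sum_{A\in\mathcal A_k}\mu(A)\to1,\qquad \max_{A\in\mathcal A_k}\mu(A)\to0 .
\]
\end{definition}

\begin{proposition}\label{shat}
If $\mu$ is shattered, there are functions $F_k$ of $\sigma_1,\dots,\sigma_{N_k}$ with $\delta_iF_k\le1$ for all $i$ and
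\[
N_k^{-2}\Var_\mu F_k\to\alpha^2/4 .
\]
Consequently $\mu$ satisfies no Gaussian concentration bound and is not a factor of an i.i.d.\ process.
\end{proposition}
\begin{proof}
Let $A_k$ be a union of members of $\mathcal A_k$ with $\mu(A_k)\to\frac12$, and put $F_k=\min(\dist(\cdot,A_k),\alpha N_k)$. It takes each of the values $0$ and $\alpha N_k$ with probability tending to $\frac12$. This gives the limit and excludes $\mathrm{GCB}(C)$.

Suppose that $\sigma$ is a factor of an i.i.d.\ process $\xi$. Given $\eta>0$, there is a factor $\sigma'$ of $\xi$ with a finite coding window and $\mathbb P(\sigma_0\neq\sigma_0')\le\eta$. Then $\E(F_k(\sigma)-F_k(\sigma'))^2\le\eta N_k^2$, while $\Var F_k(\sigma')=O(N_k)$ by the Efron--Stein inequality. Thus $\alpha^2/4\le\eta$ for every $\eta>0$, which is absurd.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
For every $\eps>0$ there is a potential $U=(h,J)\in\UU$ with $|h|\le\eps$ and $\sum_{j\ge1}|J_j|\le\frac12+\eps$ such that:
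\begin{itemize}
\item[(a)] $U$ has exactly one Gibbs measure $\mu$;
\item[(b)] $\mu$ is shattered, and in particular it is not Bernoulli;
\item[(c)] there are mixing Markov measures $\nu_k\in\Pt$ of finite order such that $s_*(\nu_k|\mu)\to0$ and $\liminf_k d(\nu_k,\mu)>0$.
\end{itemize}
Moreover, if $U_*\in\UU$ has two equilibrium states with different magnetizations, then every neighbourhood of $U_*$ in $\UU$ contains a potential satisfying (a), (b) and (c).
\end{theorem}

\begin{remark}
A unique Gibbs measure is extremal, so its two-sided tail $\sigma$-algebra is trivial. Thus $\mu$ has the Kolmogorov property and is mixing of all orders.
\end{remark}

\section{Construction of the potential}

\subsection{Mean-field models}

Finite-range chains have no phase coexistence. At each scale we therefore work with a finite-range potential together with a mean-field term, which is replaced by a Kac potential when passing to the next scale.

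\begin{definition}
A \emph{model} is a pair $(U,\kappa)$, with $U$ of finite range and $\kappa>0$. Its \emph{phases} are the minimizers on $\Pt$ of
\[
\Phi(\rho)=f_U(\rho)-\kappa\,m(\rho)^2 .
\]
\end{definition}

The phases form a nonempty compact set. A phase of magnetization $m_0$ also minimizes $\Phi+\kappa(m-m_0)^2$, which is, up to a constant, the free energy of a finite-range potential. So every phase is a mixing Markov measure and is determined by its magnetization.

The next lemma is a form of the Lebowitz--Penrose theorem.

\begin{lemma}\label{kac}
Let $(U,\kappa)$ be a model, and write $f_L=f_{U+\kappa K^L}$.
\begin{itemize}
\item[(a)] As $L\to\infty$, $\min f_L\to\min\Phi$, and $f_L(\rho)\to\min\Phi$ for every phase $\rho$.
\item[(b)] Suppose that $L_n\to\infty$, that $f_{L_n}(\rho_n)\to\min\Phi$, and that $(\sigma,M_{0,L_n})$ under $\rho_n$ converges in law to $(\sigma,M)$. Then in the limit $\rho^\sigma$ is almost surely a phase, of magnetization $M$.
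\item[(c)] Let $O\subset\Pt$ be open and contain all mixtures of phases. There is $\gamma>0$ such that, for all large $L$, every equilibrium state of every potential within $\gamma$ of $U+\kappa K^L$ lies in $O$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $f_L(\rho)=f_U(\rho)-\kappa\rho(\sigma_0M_{0,L})$, which tends to $\Phi(\rho)$ if $\rho$ is ergodic. Now take any $L_n\to\infty$ and $\rho_n\in\Pt$ for which $(\sigma,M_{0,L_n})$ converges in law to some $(\sigma,M)$. In the limit put $\bar m=m(\rho^\sigma)=\lim_kM_{0,k}$.

Since $|M_{-i,L}-M_{0,L}|\le2|i|/L$, we have $\E[\sigma_0M]=\E[\sigma_iM]$ for all $i$, so $\E[\sigma_0M]=\E[\bar mM]$. Cutting $[1,L_n]$ into blocks of length $k$ gives
\[
\|M_{0,L_n}\|_{L^2(\rho_n)}\le\|M_{0,k}\|_{L^2(\rho_n)}+k/L_n ,
\]
so $\E M^2\le\E\bar m^2$. Therefore $\E[\sigma_0M]\le\E\bar m^2-\frac12\E(\bar m-M)^2$. By lower semicontinuity and ergodic decomposition,
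\[
\liminf_nf_{L_n}(\rho_n)\ge\E\,\Phi(\rho^\sigma)+\frac\kappa2\,\E(\bar m-M)^2 .
\]
This proves (b). Applied to minimizers of $f_{L_n}$ along subsequences, it completes the proof of (a).

If (c) failed, there would be $L_n\to\infty$ and $\rho_n\notin O$ with $f_{L_n}(\rho_n)-\min f_{L_n}\to0$. By (a) and (b), a subsequence would converge to a mixture of phases, which lies in the open set $O$.
\end{proof}

\subsection{A family of periodic words}\label{words}

Fix integers $q,q'\ge1$ and put $B=\{-q',\dots,q'\}$. We choose positive even integers $g_b$, $b\in B$, such that, with
\[
p_b=2qg_b+1,\qquad g=\min_bg_b,\qquad \bar g=1+\max_bg_b,
\]
the following hold:
\begin{itemize}
\item[(P1)] $1/p_b$ is a non-constant affine function of $b$;
\item[(P2)] $|g_b+g_{b'}-2g_{b''}|>2$ unless $b=b'=b''$;
\item[(P3)] $2q(\bar g-g)<g$.
\end{itemize}
To do so, take $R\equiv R'\equiv1\pmod{4q}$ and set
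\[
r_b=R+4qb,\qquad p_b=R'\prod_{b'\ne b}r_{b'} .
\]
Then $p_b\equiv1\pmod{4q}$ and (P1) holds. Write $x=r_b-r_{b''}$ and $x'=r_{b'}-r_{b''}$. The equation $1/r_b+1/r_{b'}=2/r_{b''}$ reads $r_{b''}(x+x')+2xx'=0$, and for large $R$ this forces $x=x'=0$. So (P2) and (P3) hold if first $R$ and then $R'$ is taken large. Since $\bar g-g\ge3$, (P3) implies $p_b>12q^2$.

Define two sequences of period $p_b$. The sequence $c^b\in\{0,1\}^\Z$ equals $1$ exactly at the sites $0,g_b,\dots,(2q-1)g_b$ modulo $p_b$, which we call particles. Thus $2q-1$ gaps of length $g_b$ are followed by one of length $g_b+1$. The sequence $u^b\in\{-q,\dots,q\}^\Z$ is given by
\begin{equation}\label{ub}
u^b_x=(-1)^x\big(q-\lceil 2qx/p_b\rceil\big),\qquad 1\le x\le p_b .
\end{equation}
The ceiling equals $k$ on $((k-1)g_b,kg_b]$ for $k<2q$, and equals $2q$ on $((2q-1)g_b,p_b]$. Since $g_b$ is even, it follows that
\begin{equation}\label{uc}
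u^b_x+u^b_{x+1}=c^b_x\quad(x\in\Z),\qquad u^b_0=u^b_{p_b}=q .
\end{equation}
Call $x$ \emph{interior} for a sequence $u$ if $u_{x-1}+u_x=u_x+u_{x+1}=0$. Define a probability vector $w$ by
\begin{equation}\label{w}
w_a=\frac1{2q}\quad(|a|<q),\qquad w_{\pm q}=\frac1{4q}.
\end{equation}

\begin{lemma}\label{wordlem}
\leavevmode
\begin{itemize}
\item[(a)] The only $u\in\{-q,\dots,q\}^\Z$ with $u_x+u_{x+1}=c^b_x$ for all $x$ is $u^b$.
\item[(b)] One period of $u^b$ consists of $(p_b-4q-1)w_a$ interior sites with letter $a$, for each $a$, and $4q+1$ remaining sites. The letters at the remaining sites, and whether these sites are interior, do not depend on $b$. These letters sum to $q$.
\item[(c)] For $b\ne b'$ and $s\in\Z$, the set $\{x:u^b_x=u^{b'}_{x+s}\}$ has density at most $6/q$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $u_x-u^b_x=(-1)^x\lambda$ for some $\lambda$. Since $p_b$ is odd, \eqref{uc} gives $q\pm\lambda\le q$, so $\lambda=0$.

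(b) In each of the $2q$ intervals described after \eqref{ub}, all sites but the two ends are interior. For $k<2q$, the interior sites of the $k$th interval carry each of $\pm(q-k)$ exactly $(g_b-2)/2$ times, and the ends carry $k-q$ and $q-k$. In the last interval the interior sites carry each of $\pm q$ that many times, plus one further $-q$, and both ends carry $q$. Finally $2q(g_b-2)=p_b-4q-1$.

(c) Let $\langle\cdot\rangle$ be the distance to the nearest integer. By \eqref{ub}, $|u^b_x|$ differs from $2q\langle x/p_b-\frac12\rangle$ by less than $1$. Also
\[
|\langle y\rangle-\langle y'\rangle|=\min\big(\langle y-y'\rangle,\langle y+y'\rangle\big).
\]
So $u^b_x=u^{b'}_{x+s}$ implies that, for one of the two signs, $x(1/p_b\pm1/p_{b'})$ lies in a fixed arc of $\R/\Z$ of length $2/q$. These points are equidistributed on a grid of mesh at most $|1/p_b\pm1/p_{b'}|\le1/q$. Each sign therefore contributes a density of at most $3/q$.
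\end{proof}

We now characterize the words $c^b$ by pair correlations. Let $\Gamma=\bigcup_b\{g_b,g_b+1\}$. Let $\mathcal F$ be the set of integers in $[1,2q\bar g]$ which are not the distance between two particles of any $c^b$; it contains $1,\dots,g-1$. Put
\[
E_1=c_0(c_0-1),\qquad E_2=\sum_{j\in\mathcal F}c_0c_j,\qquad E_3=1-\sum_{j\in\Gamma}j\,c_0c_j,
\qquad S^0_b=p_b\,c_0c_{g_b+1}.
\]
The mean of $S^0_b$ under $\orb(c^{b'})$ is $1$ if $b=b'$ and $0$ otherwise.

\begin{lemma}\label{lex}
Let $c$ be a bounded, integer-valued, stationary random sequence. The vector $(\E E_1,\E E_2,\E E_3)$ vanishes if and only if $c$ is almost surely a translate of one of the $c^b$. Otherwise its first nonzero entry is positive.
\end{lemma}
\begin{proof}
By integrality $\E E_1\ge0$, with equality exactly when $c$ takes values in $\{0,1\}$. In that case $\E E_2\ge0$, with equality exactly when no two particles are at a distance in $\mathcal F$. Assume this too. Particles are then at least $g$ apart, and $\Gamma\subset[g,2g)$. So $\sum_{j\in\Gamma}j\,\E[c_0c_j]$ is the probability that the origin lies in a half-open gap, between consecutive particles, with length in $\Gamma$. Hence $\E E_3\ge0$, with equality exactly when such gaps almost surely tile $\Z$. The translates of the $c^b$ meet all three conditions.

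Conversely, consider a sequence meeting them. By (P3), a sum of $k\le2q$ consecutive gaps lies in $[kg,(k+1)g)$. It is at most $2q\bar g$ and is not in $\mathcal F$. So it is a sum of consecutive gaps of some $c^{b''}$, and by (P3) of exactly $k$ of them. For $k=2$, (P2) shows that adjacent gaps belong to the same set $\{g_b,g_b+1\}$, so all gaps do. If $i$ of $2q$ consecutive gaps equal $g_b+1$, the case $k=2q$ gives $2qg_b+i=2qg_{b''}+1$, whence $i=1$. The sequence is thus a translate of $c^b$.
\end{proof}

\subsection{The words as ground states}

The letters will stand for phases. The magnetizations of these phases will be only approximately in arithmetic progression, and one letter may correspond to several phases. It is essential that these errors are not passed on to the next scale. This is the purpose of the exact statement (a) in Proposition \ref{gs}.

\begin{definition}
Let $0<\theta<\frac12$. A compact set $V\subset\R$ is a \emph{$(q,\theta)$-comb} if it is the union of nonempty sets $V_a\subset[a-\theta,a+\theta]$, $a=-q,\dots,q$. The \emph{label} of $v\in V_a$ is $a$.
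\end{definition}

Let $\Sigma$ be the simplex of probability vectors on $B=\{-q',\dots,q'\}$.

\begin{proposition}\label{gs}
For $q,q'\ge1$ there is $\theta=\theta(q,q')\in(0,\frac12)$ with the following property. Suppose that
\begin{itemize}
\item[(I)] $V$ is compact and $\{0,1\}\subset V\subset[0,1]$, or
\item[(II)] $V$ is a $(q,\theta)$-comb.
\end{itemize}
Then there are periodic orbit measures $\omega_b\in\Pt(V^\Z)$ and quadratic observables $E$ and $S_b$, $b\in B$, of the variables $(y_x)$ such that:
\begin{itemize}
\item[(a)] $z_b=\omega_b(y_0)$ is a non-constant affine function of $b$;
\item[(b)] for $t\in\Sigma$, the functional
\[
I_t(\nu)=\nu(E)-\sum_bt_b\,\nu(S_b)-\nu(y_0)^2
\]
has minimum $-\max_bt_b$ on $\Pt(V^\Z)$, attained exactly at those $\omega_b$ for which $t_b$ is maximal.
\end{itemize}
In case (II) we also have:
\begin{itemize}
\item[(c)] under any stationary coupling of $\omega_b$ and $\omega_{b'}$, $b\ne b'$, the labels at the origin agree with probability at most $6/q$;
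\item[(d)] $\omega_b(y_0=\max V_a)\ge(1-1/q)w_a$ for all $a$ and $b$.
\end{itemize}
\end{proposition}
\begin{proof}
We first treat case (II). Regard $E_1,E_2,E_3,S^0_b$ as quadratic observables of $y$ by substituting $c_x=y_x+y_{x+1}$. Let $W=[-2q\bar g-3,2q\bar g+3]$. Constants $C$ depend only on $q$, $q'$ and choices made in terms of them, and not on $\theta$ or $V$.

\emph{Step 1: integer sequences.}
There is a finite list of periodic orbits in $\{-q,\dots,q\}^\Z$ such that the $W$-marginal of any stationary law on this space is a convex combination of their $W$-marginals. (Decompose the corresponding flow on the de Bruijn graph into simple cycles.) Add the orbits of the $u^b$ to the list, and put
\[
E^0=\Lambda_1E_1+\Lambda_2E_2+E_3 .
\]
Its mean on each $u^b$ is $0$. By Lemmas \ref{lex} and \ref{wordlem}(a), if first $\Lambda_2$ and then $\Lambda_1$ is taken large, its mean on every other orbit of the list is at least some $\gamma>0$. Hence, for every stationary sequence $u$ with values in $\{-q,\dots,q\}$, there are weights $\pi_b,\pi_*\ge0$ of sum $1$ and a probability measure $\nu'$ such that
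\begin{equation}\label{dec}
\mathrm{Law}(u)=\sum_b\pi_b\orb(u^b)+\pi_*\nu'\ \text{ on }W,
\qquad \E E^0(u)\ge\gamma\pi_* .
\end{equation}

For a quadratic observable $Q$, put $\nabla Q=\sum_{x\in\Z}\partial(Q\circ\tau^x)/\partial y_0$, which is a finite sum. Then
\[
\nabla E^0=\sum_{x\in\{-1,0\}}\Big[\Lambda_1(2c_x-1)+\Lambda_2\sum_{j\in\mathcal F}(c_{x+j}+c_{x-j})-\sum_{j\in\Gamma}j\,(c_{x+j}+c_{x-j})\Big].
\]
Evaluate this on a translate of $u^b$. If $0$ is not interior, exactly one of $c_{-1},c_0$ equals $1$. The terms with $\Lambda_1$ then cancel, and since $1\in\mathcal F$ we get $\nabla E^0\ge\Lambda_2-4\sum_{j\in\Gamma}j$. If $0$ is interior, the terms with $\Lambda_1$ contribute $-2\Lambda_1$. So, when choosing $\Lambda_2$ and then $\Lambda_1$, we can also arrange that on all translates of all $u^b$
\begin{equation}\label{sign}
\nabla E^0\le-1\ \text{ if $0$ is interior},\qquad \nabla E^0\ge1\ \text{ otherwise}.
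\end{equation}

\emph{Step 2: the measures $\omega_b$.}
For $u\in\{-q,\dots,q\}^\Z$ define $u^*\in V^\Z$ by
\[
u^*_x=\max V_{u_x}\ \text{ if $x$ is interior for $u$},\qquad u^*_x=\min V_{u_x}\ \text{ otherwise}.
\]
Put $\omega_b=\orb((u^b)^*)$. Lemma \ref{wordlem}(c) gives (c). Lemma \ref{wordlem}(b) and the bound $(4q+1)/p_b\le1/q$ give (d). Lemma \ref{wordlem}(b) also shows that
\[
z_b=\sum_aw_a\max V_a+\frac{\lambda}{p_b},
\]
where $\lambda$ does not depend on $b$ and $|\lambda-q|\le2(4q+1)\theta$. For small $\theta$, (a) follows from (P1).

The matrix $(\omega_b(S^0_{b'}))$ is within $C\theta$ of the identity. For small $\theta$ there are therefore linear combinations $S_b$ of the $S^0_{b'}$, with coefficients bounded by $C$, such that $\omega_b(S_{b'})=\mathbf 1_{\{b=b'\}}$. Put
\[
\tilde E=E^0-\sum_b\omega_b(E^0)\,S_b .
\]
Then $\omega_b(\tilde E)=0$, and the coefficients of $\tilde E-E^0$ are bounded by $C\theta$.

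\emph{Step 3: stability.}
Let $y$ have law $\nu\in\Pt(V^\Z)$, and let $u$ be its sequence of labels. Take $\pi_b,\pi_*$ from \eqref{dec}, and put $\zeta=\E|y_0-u^*_0|$.

The function $\tilde E(u^*)-E^0(u)$ depends only on $u_W$, is bounded by $C\theta$, and has mean zero under each $\orb(u^b)$. So \eqref{dec} gives
\[
\E\tilde E(u^*)\ge(\gamma-C\theta)\pi_* .
\]
Since $\tilde E$ is quadratic and $(y,u^*)$ is stationary,
\[
\E\tilde E(y)-\E\tilde E(u^*)=\E\Big[(y_0-u^*_0)\,\nabla\tilde E\Big(\frac{y+u^*}2\Big)\Big].
\]
The gradient here is within $C\theta$ of $\nabla E^0(u)$. Outside an event of probability at most $\pi_*$, $u$ agrees on $W$ with a translate of some $u^b$. There, \eqref{sign} and the definition of $u^*$ give
\[
(y_0-u_0^*)\nabla E^0(u)\ge|y_0-u_0^*| .
\]
On the exceptional event we use $|y_0-u_0^*|\le2\theta$. The difference of expectations is thus at least $(1-C\theta)\zeta-C\theta\pi_*$. We now fix $\theta$ so small that, for some $\gamma'>0$,
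\begin{equation}\label{stab}
\nu(\tilde E)\ge\gamma'(\pi_*+\zeta).
\end{equation}

\emph{Step 4: the functional $I_t$.}
Put $E=\Lambda\tilde E+\sum_bz_b^2S_b$, so that $I_t(\omega_b)=-t_b$. Let $\pi'\in\Sigma$ be obtained from $(\pi_b)$ by adding $\pi_*$ to one entry. By \eqref{dec},
\[
|\nu(S_b)-\pi'_b|+\Big|\nu(y_0)-\sum_{b'}\pi'_{b'}z_{b'}\Big|\le C(\pi_*+\zeta).
\]
For $\Lambda$ large, \eqref{stab} then gives, for all $t$ and $\nu$,
\[
I_t(\nu)\ge(\pi_*+\zeta)+\Big[\sum_b\pi'_bz_b^2-\Big(\sum_b\pi'_bz_b\Big)^2\Big]-\sum_b\pi'_bt_b\ \ge\ -\max_bt_b .
\]
The $z_b$ are distinct. So $I_t(\nu)=-\max_bt_b$ forces $\pi_*=\zeta=0$ and $\pi_b=1$ for some $b$ with $t_b$ maximal. By Lemmas \ref{lex} and \ref{wordlem}(a), the law of $u$ is then a mixture of the $\orb(u^{b'})$, with weights $\E S^0_{b'}(u)=\pi_{b'}$. Moreover $y=u^*$. Hence $\nu=\omega_b$, which proves (b).

\emph{Case (I).}
Substitute $c_x=y_x$ instead, use the alphabet $\{0,1\}$, and replace $u^b$ by $c^b$. Then \eqref{dec} holds as before. Put $\omega_b=\orb(c^b)$ and $S_b=S_b^0$, so that $z_b=2q/p_b$ and (a) holds. Let $u=u^*$ be obtained by rounding $y$ to a nearest integer, with ties rounded up, and put
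\[
\tilde E=E^0+\Lambda_0\,y_0(1-y_0).
\]
We have $y_0(1-y_0)\ge\frac12|y_0-u_0|$ and $|\E E^0(y)-\E E^0(u)|\le C\zeta$. So \eqref{stab} holds for large $\Lambda_0$, and Step 4 applies unchanged.
\end{proof}

\subsection{From one scale to the next}

Consider a model together with a non-constant affine map $X:\R\to\R$. Its \emph{value set} is the compact set
\[
V=\{X(m(\rho)):\rho\text{ a phase}\}.
\]
For $v\in V$, let $\rho_v$ be the phase with value $v$. By compactness it depends continuously on $v$.

We call the model \emph{$(q,\theta)$-regular} if $V$ is a $(q,\theta)$-comb. Each phase then has a label. The \emph{separation} $\Delta$ is the infimum of $\db(\rho,\rho')$ over phases with different labels. It is positive, because their magnetizations are uniformly separated. With $w$ as in \eqref{w}, we also put
\begin{equation}\label{barrho}
\bar\rho=\sum_{a=-q}^qw_a\,\rho_{\max V_a}.
\end{equation}

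\begin{proposition}\label{step}
Let $q,q'\ge1$ and $0<\theta'<\frac12$. Let $(U,\kappa)$ be a model whose value set satisfies (I) or (II) of Proposition \ref{gs}. There are integers $L_n\to\infty$ and, for all large $n$, $(q',\theta')$-regular models $(U_n,\kappa_n)$ such that
\begin{itemize}
\item[(a)] $\|U_n-U-\kappa K^{L_n}\|+\kappa_n\to0$.
\end{itemize}
In case (II) we also have:
\begin{itemize}
\item[(b)] the separations satisfy $\liminf_n\Delta_n\ge(1-6/q)\Delta$;
\item[(c)] if $\rho_n$ is a phase of $(U_n,\kappa_n)$, every limit point $\rho$ of $(\rho_n)$ satisfies $\rho\ge(1-1/q)\bar\rho$ as measures.
\end{itemize}
\end{proposition}
\begin{proof}
Take $\omega_b,z_b,I_t$ from Proposition \ref{gs}. The formula for $I_t(\nu)$ defines a bounded continuous function of $(t,\nu)\in\Sigma\times\Pt(X([-1,1])^\Z)$. Write $\phi=\min\Phi$ and $f_L=f_{U+\kappa K^L}$.

\emph{Step 1: a family of models.}
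Only finitely many values $v$ occur in the $\omega_b$. By Lemma \ref{kac}(a) and ergodicity we can choose $L=L_n\ge n$, larger than the range of $U$, such that for these $v$
\begin{equation}\label{choice}
\min f_L\ge\phi-n^{-4},\qquad f_L(\rho_v)\le\phi+n^{-4},\qquad \sup_{k\ge L}\Var_{\rho_v}M_{0,k}\le n^{-2}.
\end{equation}
Put $\ell=n^2L$, $D=n^2\ell$ and
\[
Y_j=X(M_{jD,\ell}),\qquad j\in\Z .
\]
Under any $\rho\in\Pt$ the sequence $Y$ is stationary. For $t\in\Sigma$ define
\[
G_{n,t}(\rho)=n\,\rho\big((M_{0,L}-M_{0,\ell})^2\big)+I_t(\mathrm{Law}_\rho Y),
\qquad \Phi_{n,t}=f_L+n^{-3}G_{n,t}.\]
Here $G_{n,t}(\rho)$ is the mean of a quadratic observable of $\sigma$, minus $X(m(\rho))^2$. Up to a constant, $\Phi_{n,t}$ is therefore the functional of a model $(U_{n,t},\kappa_n)$, where $\kappa_n$ is $n^{-3}$ times the squared slope of $X$. Since $D/\ell=n^2$, Lemma \ref{norm} gives
\[
\|U_{n,t}-U-\kappa K^{L}\|\le n^{-3}\,O(n^2),
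\]
uniformly in $t$. So (a) holds for any choice of $t$.

\emph{Step 2: an upper bound.}
Write $\omega_b=\orb(v)$, where $v=(v_j)$ has period $p_b$. Fill the blocks $(jD,(j+1)D]$ independently, using the marginal of $\rho_{v_j}$ in block $j$. Averaging over $p_bD$ translations gives $\tilde\rho\in\Pt$.

The entropy of block $j$ is at least $DH(\rho_{v_j})$. A given pair of sites at distance at most $L$ meets two blocks with probability at most $L/D=n^{-4}$. So \eqref{choice} gives $f_L(\tilde\rho)\le\phi+O(n^{-4})$.

With probability at least $1-n^{-2}$, the interval $[1,\ell]$ lies in a single block, and then its translates by multiples of $D$ lie in the successive blocks. By \eqref{choice},
\[
\tilde\rho\big((M_{0,L}-M_{0,\ell})^2\big)\le8n^{-2},\qquad \mathrm{Law}_{\tilde\rho}Y\to\omega_b .
\]
Choosing $b$ with $t_b$ maximal, we obtain, uniformly in $t$,
\begin{equation}\label{upper}
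\min\Phi_{n,t}\le\phi+n^{-3}\big(-\max_bt_b+o(1)\big).
\end{equation}

\emph{Step 3: limits of minimizers.}
Along any subsequence, let $t^n\to t$ and let $\rho_n$ minimize $\Phi_{n,t^n}$. By \eqref{upper} and the first bound in \eqref{choice},
\[
\limsup_nG_{n,t^n}(\rho_n)\le-\max_bt_b .
\]
Since $I_t$ is bounded, it follows that $\rho_n((M_{0,L}-M_{0,\ell})^2)\to0$. Since $G_{n,t}$ is uniformly bounded below, \eqref{upper} and \eqref{choice} also give $f_{L_n}(\rho_n)\to\phi$.

Pass to a further subsequence along which $(\sigma,M_{0,L},Y)$ converges in law, to $(\sigma,M,Y)$ say. Then $Y_0=X(M)$, and Lemma \ref{kac}(b) shows that almost surely
\begin{equation}\label{ident}
Y_0\in V,\qquad \rho^\sigma=\rho_{Y_0}.
\end{equation}
By stationarity the law $\nu$ of the limit $Y$ belongs to $\Pt(V^\Z)$, and $I_t(\nu)\le-\max_bt_b$. Proposition \ref{gs}(b) now yields
\begin{equation}\label{limit}
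\nu=\omega_b,\qquad X(m(\rho_n))=\rho_n(Y_0)\to z_b,\qquad\text{for some $b$ with $t_b$ maximal}.
\end{equation}

\emph{Step 4: coexistence.}
Put $X'=(X-z_0)/(z_1-z_0)$. By Proposition \ref{gs}(a), the convergence in \eqref{limit} reads $X'(m(\rho_n))\to b$. Arguing by contradiction along subsequences, we conclude the following for all large $n$. For every $t\in\Sigma$, every minimizer $\rho$ of $\Phi_{n,t}$ satisfies
\[
|X'(m(\rho))-b|\le\theta'\quad\text{for some $b$ with }t_b>0 .
\]
Fix such an $n$. Let $T_b$ be the set of $t$ for which some minimizer satisfies $|X'(m(\rho))-b|\le\theta'$. It is closed, because $\Phi_{n,t}(\rho)$ is lower semicontinuous in $\rho$ and is continuous in $t$ uniformly in $\rho$. Each $t$ belongs to some $T_b$ with $t_b>0$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that closed subsets of a simplex with this property have a common point, say $t^n$. With the map $X'$, the model $(U_n,\kappa_n)=(U_{n,t^n},\kappa_n)$ is $(q',\theta')$-regular.

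\emph{Step 5: proof of (b) and (c).}
By \eqref{ident} and \eqref{limit}, a limit point of phases has the form $\E\rho_{Y_0}$, with $Y$ distributed according to some $\omega_b$. So (c) follows from Proposition \ref{gs}(d).

For (b), take, along a subsequence, phases $\rho_n,\rho'_n$ with fixed labels $b\ne b'$, and an optimal stationary coupling of them. Along a further subsequence, $t^n$ converges and $(\sigma,Y,\sigma',Y')$ converges in law. In the limit, $(Y,Y')$ is a stationary coupling of $\omega_b$ and $\omega_{b'}$. The pair $(\sigma,\sigma')$ is stationary too, and by \eqref{ident} its ergodic component is almost surely a stationary coupling of $\rho_{Y_0}$ and $\rho_{Y'_0}$. Hence
\[
\lim_n\db(\rho_n,\rho'_n)=\mathbb P(\sigma_0\neq\sigma'_0)\ge\E\,\db(\rho_{Y_0},\rho_{Y_0'})\ge(1-6/q)\Delta ,
\]
by Proposition \ref{gs}(c).
\end{proof}

\subsection{Iteration and proof of the main result}

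\begin{proposition}\label{iter}
Let $(U^0,\kappa_0)$ be a model with at least two phases, and let $\gamma_0>0$. There are an integer $L_0$ and a potential $U\in\UU$ with
\[
\|U-U^0-\kappa_0K^{L_0}\|\le\gamma_0
\]
which satisfies (a), (b) and (c) of Theorem \ref{main}.
\end{proposition}
\begin{proof}
For $k\ge1$ put $q_k=2^{k+3}$ and $\theta_k=\theta(q_k,q_{k+1})$, and let $w^k$ be the vector \eqref{w} for $q=q_k$. We construct $(q_k,\theta_k)$-regular models $(U^k,\kappa_k)$ with separations $\Delta_k$, integers $L_k$, and numbers $\gamma_0\ge\gamma_1\ge\dots>0$. Writing $\tilde U^k=U^k+\kappa_kK^{L_k}$, they will satisfy
\begin{align}
\|U^{k+1}-\tilde U^k\|+\kappa_{k+1}&\le2^{-k-1}\gamma_k &&(k\ge0),\label{small}\\
\Delta_{k+1}&\ge(1-7/q_k)\Delta_k &&(k\ge1).\label{sep}
\end{align}

\emph{The first step.}
Distinct phases of $(U^0,\kappa_0)$ have distinct magnetizations, so we can choose $X$ such that the value set satisfies (I). Proposition \ref{step} then provides $L_0$ and $(U^1,\kappa_1)$. Put $O_0=\Pt$ and
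\[
\alpha=\frac{\Delta_1}2\prod_{k\ge1}(1-7/q_k)>0 .
\]

\emph{The inductive step.}
Suppose that $(U^k,\kappa_k)$ has been constructed for some $k\ge1$, and that all mixtures of its phases lie in an open set $O_{k-1}$. By Lemma \ref{kac}(c), choose $\gamma_k\le\gamma_{k-1}$ such that, provided $L_k$ is large,
\begin{equation}\label{trap}
\text{all equilibrium states of all potentials within $\gamma_k$ of $\tilde U^k$ lie in }O_{k-1}.
\end{equation}

Write the measure \eqref{barrho} of this model as $\bar\rho_k=\sum_aw^k_a\rho_{k,a}$. By \eqref{sep}, the phases $\rho_{k,a}$ are at mutual $\db$-distance at least $2\alpha$. By lower semicontinuity they have weak neighbourhoods $\mathcal N_a$ at mutual $\db$-distance at least $\alpha$.

Let $A_{k,a}$ be the set of words $x\in\{-1,1\}^{N_k}$ whose periodic extension $x^\infty$ satisfies $\orb(x^\infty)\in\mathcal N_a$. By the ergodic theorem we can take $N_k\ge k$ so large that
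\[
\rho_{k,a}(A_{k,a})\ge1-1/q_k\quad\text{for all }a .
\]
Translating two periodic sequences together gives a stationary coupling of their orbit measures. Hence $\dist(A_{k,a},A_{k,a'})\ge\alpha N_k$ for $a\ne a'$.

Let $O_k$ be the set of $\rho\in\Pt$ such that
\begin{align}
\rho(A_{k,a})&>(1-2/q_k)\,w^k_a &&\text{for all }a,\label{O1}\\
|\rho(A)-\bar\rho_k(A)|&<2/q_k &&\text{for all events $A$ depending on }\sigma_{-k},\dots,\sigma_k .\label{O2}
\end{align}
This set is open and contains every $\rho\in\Pt$ with $\rho\ge(1-1/q_k)\bar\rho_k$.

Apply Proposition \ref{step} in case (II), with $q=q_k$, $q'=q_{k+1}$ and $\theta'=\theta_{k+1}$, and take $n$ large. This gives $L_k$ and $(U^{k+1},\kappa_{k+1})$ satisfying \eqref{small}, \eqref{sep} and \eqref{trap}, with all phases of the new model in $O_k$. Since $O_k$ is defined by finitely many strict affine inequalities, it contains all their mixtures. This completes the induction.

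\emph{The limit.}
By \eqref{small}, $\|\tilde U^{k+1}-\tilde U^k\|\le2^{-k-1}\gamma_k$. So $\tilde U^k$ converges to some $U\in\UU$, and $\|U-\tilde U^k\|\le\gamma_k$ for all $k\ge0$. By \eqref{trap}, every equilibrium state of $U$ lies in every $O_k$. By \eqref{O2} there is only one, say $\mu$. By Lemma \ref{ti} it is the only Gibbs measure. This is (a).

By \eqref{O1} and disjointness,
\[
\sum_a\mu(A_{k,a})\ge1-2/q_k,\qquad \mu(A_{k,a})\le w^k_a+2/q_k .
\]
So $\mu$ is shattered, and Proposition \ref{shat} completes (b).

For (c), let $\nu_k=\rho_{k,0}$. It minimizes $f_{U^k}-\kappa_km^2$, which converges uniformly to $f_U$. By \eqref{vp}, $s_*(\nu_k|\mu)\to0$. The function $F_k=\min(N_k^{-1}\dist(\cdot,A_{k,0}),\alpha)$ satisfies
\[
\sum_i\delta_iF_k\le1,\qquad \nu_k(F_k)\to0,\qquad \mu(F_k)\to\alpha .
\]
Hence $\liminf_kd(\nu_k,\mu)\ge\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
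For the first assertion, take the Curie--Weiss model $U^0=0$, $\kappa_0=\frac12+\frac\eps2$. The largest entropy at magnetization $m$ is $\log2-m^2/2+O(m^4)$, so no phase has magnetization $0$. By spin-flip symmetry there are at least two phases. Proposition \ref{iter} with $\gamma_0=\eps/2$ gives a potential $U$ within $\eps/2$ of $\kappa_0K^{L_0}$, and this implies the bounds on $h$ and $J$.

For the second assertion, let $U_*$ have equilibrium states with magnetizations $m_0\pm r$, where $r>0$. Given $\kappa>0$, choose a finite-range $U'$ with $\eta=\|U'-U_*\|<\kappa r^2/2$. For $|s|\le4\kappa/r$ put
\[
\Psi_s(\rho)=f_{U'}(\rho)-\min f_{U_*}-\kappa\,(m(\rho)-m_0)^2-s\,(m(\rho)-m_0).
\]
Testing with the two equilibrium states gives
\[
\min\Psi_s\le\eta-\kappa r^2-|s|r<-\eta-|s|r .
\]
If $m(\rho)=m_0$, then $\Psi_s(\rho)\ge-\eta$. If $|s|=4\kappa/r$ and $s(m(\rho)-m_0)\le0$, then $\Psi_s(\rho)\ge-\eta-4\kappa=-\eta-|s|r$. In neither case is $\rho$ a minimizer.

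Consider the set of $s$ having a minimizer with $m\ge m_0$, and the set of $s$ having one with $m\le m_0$. They are closed and nonempty, and they cover the interval, so they meet. At a common point $\Psi_s$ has at least two minimizers. Up to a constant it is the functional of a model $(U^0,\kappa)$ with $\|U^0-U_*\|\le\eta+2\kappa+4\kappa/r$. Apply Proposition \ref{iter} with $\gamma_0=\kappa$, and let $\kappa\to0$.
\end{proof}

\section{Applications: relative entropy and thresholds}

\subsection{Positive relative entropy without a modulus}

In \cite{CR}, Gaussian concentration yields both the strict positivity of the relative entropy density and its quantitative form \eqref{CRineq}. Theorem \ref{main}, together with \eqref{vp}, shows that even for a unique Gibbs measure the first implies no version of the second.

\begin{corollary}
The measure $\mu$ of Theorem \ref{main} satisfies $s_*(\nu|\mu)>0$ for every $\nu\in\Pt\setminus\{\mu\}$. However, there is no nondecreasing function $\psi:(0,1]\to(0,\infty)$ such that $s_*(\nu|\mu)\ge\psi(d(\nu,\mu))$ for all ergodic $\nu\ne\mu$.
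\end{corollary}

\subsection{The Dobrushin threshold and the Dyson model}

\begin{corollary}
Among Ising chains \eqref{ham} whose Gibbs measure is unique and not Bernoulli, the infimum of $\sum_{j\ge1}|J_j|$ equals $\frac12$.
\end{corollary}
\begin{proof}
Theorem \ref{main} gives the upper bound. If $\sum_j|J_j|\le\frac12$, then $2\sum_j\tanh|J_j|<1$, so Dobrushin's condition holds for every $h$. The Gibbs measure then satisfies a Gaussian concentration bound \cite{Kul}. Hence it has the blowing-up property \cite[Proposition 4.1]{CMRU}, and so it is Bernoulli \cite{MS}.
\end{proof}

\begin{corollary}
Let $1<a<2$, let $\beta$ be large enough, depending on $a$, and let $\eps>0$. There is an Ising chain with
\[
|h|+\sum_{j\ge1}|J_j-\beta j^{-a}|\le\eps
\]
whose Gibbs measure is unique and not Bernoulli.
\end{corollary}
\begin{proof}
The couplings $\beta j^{-a}$ are decreasing and summable, so with $h=0$ they define an element of $\UU$. For large $\beta$ it has two equilibrium states with opposite nonzero magnetizations \cite{Dys}. Apply the second assertion of Theorem \ref{main}.
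\end{proof}

\section{Generalization}

The example extends to every dimension by stacking independent chains.

\begin{theorem}
For every $d\ge1$ there is a translation-invariant, absolutely summable Ising pair potential on $\Z^d$, with an external field, whose Gibbs measure is unique and is not a factor of an i.i.d.\ field.
\end{theorem}
\begin{proof}
Put the potential of Theorem \ref{main} on every line parallel to the first axis, with no coupling between lines. By uniqueness and compactness, the finite-volume Gibbs distributions of the chain converge locally to $\mu$, uniformly in the boundary condition. Gibbs distributions in boxes of $\Z^d$ are products of these. So the product of copies of $\mu$ over all lines is the only Gibbs measure. If it were a factor of an i.i.d.\ field, its restriction $\mu$ to one line would be a factor of the i.i.d.\ sequence formed by the slices of that field orthogonal to the line. This contradicts Proposition \ref{shat}.
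\end{proof}

We close with what is left open. The construction needs infinite range, and it is tuned to one value of the temperature. It does not decide whether a finite-range potential in dimension $d\ge2$ can have a unique Gibbs measure which is not Bernoulli; see \cite{BS} for the related question of finitary codings.

\end{document}
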